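# The Limits of Balanced Releases in a Water Reservoir System with Evaporation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several reservoirs serve one demand, the operator must decide which of them to draw from. For perfectly correlated inflows and shortage costs summed over full-to-full cycles, Caro, Glanzer, and Rajaram give a balancing rule and state that it splits the optimal total release optimally. This is correct when evaporation is proportional to the reservoirs' inflow shares. We show that it breaks down without that condition. For any four reservoirs whose inflow shares and evaporation losses are not proportional, we construct capacities, a demand, a linear shortage cost, and an inflow distribution under which every balancing policy costs an arbitrarily large multiple of the optimum. Moreover, when the number of reservoirs is part of the input, computing the optimal cost is strongly NP-hard, even if total releases are prescribed and only the split is chosen. Both results hold with a continuous inflow density, for every value of the ambiguity parameter (with a suitably small unit cost), and with evaporation below any fixed fraction of each reservoir's inflow in every year.

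*Key words:* Water resource management, reservoirs in parallel, stochastic shortest path, computational complexity

## 1. Introduction

Reservoirs that feed the same river are interchangeable for the users downstream, but not for the operator. A reservoir that is left too full will spill water that a different release would have saved. The classical remedy is to draw first from whichever reservoir is most likely to refill. This principle underlies the New York City rule and the space rule, reviewed by Lund and Guzman (1999).

Caro, Glanzer, and Rajaram (henceforth CGR) bring this principle to long-term planning. They minimize distributionally robust shortage costs over a cycle that starts and ends with all reservoirs full. One random variable drives all inflows, and each reservoir loses a fixed yearly amount to evaporation. Their main structural result, Proposition 7, states that the optimal total release should be split so as to *balance* the inflows that the reservoirs need to refill. Only the total is then chosen heuristically, and the resulting policy has suboptimality gaps of 3% to 15% in their case study.

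It is natural to try to close these gaps by choosing the total more carefully. We show that no choice of totals has a worst-case guarantee, because the split itself can be wrong. The cause is evaporation. Balancing corrects for one year of it, whereas a reservoir may take several years to refill. In the meantime, the order in which the reservoirs would refill can change. Arbitrarily light evaporation suffices to make these changes costly, and to encode an NP-hard problem in them.

Leveling rules have also been studied for energy storage. Cruise and Zachary (2018) and Evans et al. (2018) show that such a rule is optimal along every demand path for a fleet that is not recharged. Our proof for proportional evaporation compares states through a convex transform, in the spirit of Evans et al. (2018) and of CGR's Proposition 6. Regarding complexity, single-item stochastic inventory control is #P-hard, but that hardness relies on large numbers, and the problem has a fully polynomial-time approximation scheme (FPTAS); see Halman et al. (2009) and the extension by Halman and Nannicini (2019). Our instances are stationary and use only polynomially bounded numbers, so they rule out an FPTAS unless P = NP. We know of no earlier hardness result for parallel reservoirs with a common inflow.

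We make three contributions:

1. **Where Balancing Is Optimal** (Section 3): For four reservoirs with given inflow shares and evaporation losses, the worst-case ratio between the best balancing policy and the optimum is one if the two vectors are proportional, and infinite otherwise. In particular, CGR's Proposition 7 needs an additional hypothesis.
2. **A Computational Lower Bound** (Section 4): With a variable number of reservoirs, the problem is strongly NP-hard for a single demand stream with linear cost. It remains so when only the split is left to decide.
3. **A Guarantee for Nearly Proportional Systems** (Sections 3 and 5): The best balancing policy and the optimum both lie between the optimal costs of two proportional systems. We identify these systems for the Sacramento River Basin.

Section 6 concludes. The constructions and proofs follow in the Electronic Companion (EC).

## 2. Model Formulation

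We write CGR's model in terms of deficits. Reservoir $i$ of $N$ has usable capacity $c_i\ge0$, which is its capacity less its minimum level. Its deficit $z_i\in[0,c_i]$ is the volume it lacks to be full. For a nonnegative vector $x$, let $|x|=\sum_ix_i$.

The yearly reference inflows $\Gamma_0,\Gamma_1,\dots$ are independent copies of $\Gamma$. The net inflow into reservoir $i$ is
$$\xi_i(\Gamma)=a_i\Gamma-e_i ,$$
where $a_i>0$ is its inflow share ($(1-\beta_i)\alpha_i$ in CGR) and $e_i\ge0$ is its evaporation loss. Let $r_i=e_i/a_i$, with extreme values $r_{\min}$ and $r_{\max}$. We always assume $\Gamma>r_{\max}$. Evaporation is *proportional* if $r_{\min}=r_{\max}$.

In year $t$, the operator observes the deficits $z_t$ and chooses post-release deficits $y_t$ with $z_t\le y_t\le c$. The total release is $X_t=|y_t-z_t|$, and
$$z_{t+1}=\big(y_t-\xi(\Gamma_t)\big)^+ .$$

DEFINITION 1. An instance is *$\varepsilon$-light* if $e_i\le\varepsilon a_i\Gamma$ almost surely for all $i$. Its inflow distribution is *regular* if it has a continuous density that is positive exactly on an interval $(\gamma_1,\gamma_2)$ with $\gamma_1>r_{\max}$ and $\gamma_2>\max_i(c_i+e_i)/a_i$.

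Regular distributions satisfy CGR's Assumption 1.

### 2.1. Objective function

A cycle starts at $z_0=0$ and ends at $\tau=\min\{t\ge1:z_t=0\}$. For a demand $D$, the shortage in year $t$ is $u_t=(D-X_t)^+$, and the cycle shortage is $U=\sum_{t<\tau}u_t$. Given a unit cost $\kappa>0$ and a confidence parameter $\theta>0$, a policy costs
$$J_\theta=\theta\log\mathbb E\big[e^{\kappa U/\theta}\big],\qquad\text{with } J_\infty=\kappa\,\mathbb E[U].$$
By the Donsker–Varadhan formula, $J_\theta$ is the worst-case expected cost when nature pays $\theta$ per unit of relative entropy. Its Bellman equation is CGR's Equation (5). Policies may be history-dependent and randomized, and $v$ denotes the optimal cost.

### 2.2. Release rules

Let $\delta_i=(z_i+e_i)/a_i$ be the inflow that would fill reservoir $i$ within a year. The rule of CGR's Proposition 7 raises the smallest values of $\delta_i$ to a common level, except where a reservoir runs empty first.

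DEFINITION 2. A policy is *balancing* if in every year there is a level $\lambda$ such that
$$y_i=\max\big\{z_i,\ \min\{c_i,\xi_i(\lambda)\}\big\}\quad\text{for all }i. \tag{1}$$
A policy is *standard* if it always releases the total $X_t=\min\{D,|c-z_t|\}$. The optimal costs within these two classes are $v^{\rm bal}$ and $v^{\rm std}$.

A balancing policy chooses only the total, which determines $y$ through (1). CGR's heuristic is of this type. A standard policy meets as much demand as it can and chooses only the split.

## 3. Model Analysis

### 3.1. Managing a system with nearly proportional evaporation

Let $v[r]$ be the optimal cost when each $e_i$ is replaced by $a_ir$.

PROPOSITION 1. *For every instance,*
$$v[r_{\min}]\le v\le v^{\rm bal}\le v[r_{\max}].$$
*If evaporation is proportional, then $v^{\rm bal}=v$, and the standard balancing policy attains $v^{\rm std}$.*

The equality $v^{\rm bal}=v$ is CGR's conclusion, which is therefore valid in the proportional case.

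### 3.2. Managing a system with non-proportional evaporation

Consider two reservoirs with $a=(1,1)$ and $e=(0,2)$ that must carry a joint deficit of 20. Balancing chooses $(11,9)$. For every inflow, this leaves at least as much water after one year as $(12,8)$ does. Now suppose that $\Gamma=6$ twice in a row, while a third reservoir covers the demand in between. The two choices evolve as follows:
$$(11,9)\to(5,5)\to(0,1),\qquad\qquad (12,8)\to(6,4)\to(0,0).$$
The balanced choice spills one unit and leaves a reservoir unfilled. Thus a one-year advantage need not pass to next year's states, as the induction behind CGR's Proposition 6 requires. Our first main result shows that the resulting loss has no bound.

PROPOSITION 2. *Fix $\theta\in(0,\infty]$, $\varepsilon\in(0,1)$, and any $a$ and $e$ for $N=4$ reservoirs with $r_{\min}<r_{\max}$. For every $\mathcal R>0$ there are capacities, a demand, a unit cost, and a regular inflow distribution such that the instance is $\varepsilon$-light and $v^{\rm bal}>\mathcal R\,v$.*

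The statement extends to $N>4$ by giving all but four reservoirs zero usable capacity.

In the construction, one reservoir covers the demand after wet years, two reproduce the example above, and the fourth is a large reserve. We choose the frequency of dry years so that the avoidable spill decides whether the reserve is sustainable. A policy that avoids the spill has an expected shortage that vanishes as the reserve grows. Under balancing, with a probability independent of the reserve's size, the operator must either exhaust it or withhold water to prevent this.

## 4. Computational Complexity

Proposition 2 leaves open whether a more elaborate formula for the split could replace (1). Our second main result excludes this under standard assumptions.

PROPOSITION 3. *Fix $\theta\in(0,\infty]$ and $\varepsilon\in(0,1)$. There is a polynomial $P$ such that it is NP-hard to approximate $v$ within a factor $1+1/P(N)$ on $\varepsilon$-light instances whose data are ratios of integers bounded by a polynomial in $N$. This holds for finitely supported distributions and for regular distributions with piecewise linear densities. It also holds with $v^{\rm std}$ in place of $v$.*

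COROLLARY 1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy whose year-$t$ release is computed from the instance and past inflows in time polynomial in $N$ and $t$ costs at most $(1+1/P(N))\,v^{\rm std}$ on all finitely supported instances of Proposition 3.*

For standard totals, the best split is thus given by (1) under proportional evaporation, and is intractable under arbitrarily light non-proportional evaporation. Since $v\le v^{\rm std}$, the corollary also excludes efficient optimal policies for the full problem.

The reduction uses the following observation. After $n$ years with cumulative inflow $G$ and no further release, reservoir $i$ is unfilled exactly when $y_i/a_i+nr_i>G$. Under proportional evaporation, the refill order is the same for all $n$. Otherwise, the orders for $n=1,2,3$ can be an ordering, an arbitrary permutation of it, and its reverse.

A later drought then tests whether enough water was left in an initial segment of one of these orders. A failed test forces a withdrawal from a reservoir that refills very slowly, which prolongs the cycle by a nearly fixed expected time. Such pass-or-fail tests along three orders can express unsplittable flow on a path.

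## 5. Case Study: Sacramento River Basin

CGR's estimates give the following values, with volumes in acre-feet (af).

| Reservoir | $a_i$ | $e_i$ | $r_i$ (rounded) |
|---|---|---|---|
| Shasta | 0.5562 | 91,335 | 164,000 |
| Trinity | 0.1471 | 38,583 | 262,000 |
| Folsom | 0.2382 | 33,049 | 139,000 |

Evaporation in this system is not proportional. It totals about 163,000 af per year, compared with 131,000 af and 247,000 af in the two proportional systems of Proposition 1. Hence the best balancing policy does at least as well as an optimal operator who loses a further 84,000 af per year, or 1.9% of CGR's baseline demand. This bound is expressed in water, and Proposition 2 shows that it cannot in general be converted into a cost ratio. Our worst-case instances have far more extreme parameters than this basin, so they do not conflict with the gaps that CGR report.

## 6. Conclusion

Perfect correlation of inflows does not by itself make the split of a release easy. With proportional evaporation, balancing is optimal. Without it, balancing can be arbitrarily costly for four reservoirs, and optimizing the split is strongly NP-hard for many.

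Two questions remain open. We do not know whether balancing has a bounded ratio for given inflow shares and losses when $N=2$ or $N=3$. Also, our lower bound excludes an FPTAS but not a constant-factor approximation. By Proposition 2, a policy with such a guarantee would have to depart from balancing.

## References

Bonsma, Paul, Jens Schulz, Andreas Wiese. 2014. A constant-factor approximation algorithm for unsplittable flow on paths. *SIAM Journal on Computing* **43**(2). arXiv:1102.3643.

Caro, Felipe, Martin Glanzer, Kumar Rajaram. Sustainable management of a water reservoir system facing climate uncertainty. Working paper.

Chrobak, Marek, Gerhard J. Woeginger, Kazuhisa Makino, Haifeng Xu. 2012. Caching is hard—even in the fault model. *Algorithmica* **63**(4).

Crandall, Michael G., Luc Tartar. 1980. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society* **78**(3).

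Cruise, James, Stan Zachary. 2018. Optimal scheduling of energy storage resources. arXiv:1808.05901.

Evans, Michael P., Simon H. Tindemans, David Angeli. 2018. A graphical measure of aggregate flexibility for energy-constrained distributed resources. arXiv:1805.09315.

Halman, Nir, Diego Klabjan, Mohamed Mostagir, James Orlin, David Simchi-Levi. 2009. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research* **34**(3).

Halman, Nir, Giacomo Nannicini. 2019. Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM Journal on Optimization* **29**(2).

Lund, Jay R., Joel Guzman. 1999. Derived operating rules for reservoirs in series or in parallel. *Journal of Water Resources Planning and Management* **125**(3) 143–153.

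## EC.1. Supplemental material

### EC.1.1. Auxiliary results

The first lemma lets us work with expected shortages when $\kappa$ is small.

LEMMA EC.1. *Suppose that with probability at least $p$ a year's inflow would fill the empty system, and that $\kappa D\le\theta p/2$. Then every policy satisfies*
$$\mathbb E[U]\le J_\theta/\kappa\le\mathbb E[U]+2\kappa D^2/(\theta p^2).$$

Let $\Gamma$ be finitely supported and $\eta\in(0,1)$. Fix an integer $b>\max\Gamma+\max_i(c_i+e_i)/a_i$. The *$\eta$-smoothing* of $\Gamma$ is $\Gamma+\zeta$, where $\zeta$ is independent of $\Gamma$. With probability $1-\eta$, the noise $\zeta$ has the symmetric triangular density on $(0,\eta)$, and otherwise the one on $(0,b)$. The smoothing is regular, has a piecewise linear density, and preserves $\varepsilon$-lightness.

LEMMA EC.2. *For each policy under $\Gamma$ there is a policy under its smoothing with no larger $\mathbb E[U]$. If the first policy is standard, so is the second.*

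The next lemma follows the principle of Crandall and Tartar (1980) that order-preserving maps that conserve mass are nonexpansive.

LEMMA EC.3. *If $y$ and $y'$ arise by (1) from states $z,z'$ and totals $X,X'$, then*
$$|(y-y')^+|\le|(z-z')^+|+(X-X')^+.$$

### EC.1.2. From unsplittable flow to covering tests

An instance of *unsplittable flow on a path* consists of a path with edge capacities and $m$ tasks. Task $j$ occupies a subpath and has a demand $w_j$ and a profit $f_j$. All numbers are positive integers. The optimum $\mathrm{OPT}$ is the largest profit of a set of tasks whose demands respect every edge capacity. Computing $\mathrm{OPT}$ is strongly NP-hard (Chrobak et al. 2012, Bonsma et al. 2014). We may therefore assume that all numbers are polynomial in $m$, and that the path has at most $2m$ edges.

Let $W_j=w_1+\dots+w_j$, $B_0=W_m$, and $\Omega=1+\sum_jf_j$. A *test* consists of a set $I\subseteq\{1,\dots,2m\}$, a requirement $\beta$, and a weight $\omega$. A vector $s\in\mathbb R_+^{2m}$ *fails it with slack $\alpha$* if $\sum_{i\in I}s_i<\beta-\alpha$. We use three tests for each task $j$ and one for each edge $E$:

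| Test | $I$ | $\beta$ | $\omega$ |
|---|---|---|---|
| prefix | $\{1,\dots,2j\}$ | $W_j$ | $\Omega$ |
| suffix | $\{2j-1,\dots,2m\}$ | $W_m-W_{j-1}$ | $\Omega$ |
| profit | $\{1,\dots,2j-1\}$ | $W_j$ | $f_j$ |
| edge | $\{2j: j\text{ starts before }E\}\cup\{2j-1:j\text{ ends before }E\}$ | $w(E)-\mathrm{cap}(E)$ | $\Omega$ |

Here $w(E)$ is the total demand of the tasks that start before $E$. Edge tests with $\beta\le0$ are dropped. Number the remaining tests $k=1,\dots,K$. Each $I_k$ is nonempty, and $0<\beta_k\le B_0$. Let $\alpha_0=1/(3m+2)$.

LEMMA EC.4. *For $0\le\alpha\le\alpha_0$, the least total weight of tests failed with slack $\alpha$, over all $s\ge0$ with $|s|\le B_0+\alpha$, is $\sum_jf_j-\mathrm{OPT}$.*

### EC.1.3. From covering tests to refill orders

The edge sets are nested, so there is a permutation $\pi$ under which each has the form $\{i:\pi(i)\ge i_0\}$. Put
$$L=4B_0,\qquad\Delta=(K+1)L,\qquad e_i=2m\Delta i,\qquad t_i(n)=\Delta\pi(i)+(n-2)e_i .$$
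The values $t_i(1)$ decrease in $i$, the values $t_i(2)$ are ordered by $\pi$, and the values $t_i(3)$ increase in $i$. In each case the gaps are at least $\Delta$. Hence each $I_k$ consists of the indices with the largest values of $t_i(n_k)$, for some $n_k\in\{1,2,3\}$.

Choose $x_k$ among the $K$ numbers $\min_{i\in I_k}t_i(n_k)-lL$, $1\le l\le K$, and let $h_{k,i}=(t_i(n_k)-x_k)^+$. This is a positive multiple of $L$ for $i\in I_k$, and zero otherwise. The $K$ choices give different sums $|h_k|$, so we can choose successively to make $|h_1|,\dots,|h_K|$ distinct. Set $B_k=|h_k|-\beta_k$ for $k\ge1$.

Let $M$ be one more than the largest absolute value among all $e_i$, $x_k$, $B_k$, and $t_i(n)$ with $0\le n\le6$. Let $g=2\lceil6M/\varepsilon\rceil$ and $H=11g/2$. The *working reservoirs* $i=1,\dots,2m$ have $a_i=1$, evaporation $e_i$, and capacity $c_i=H+t_i(0)$.

Let $\Lambda=4\sum_k\omega_k$. An *ordinary* inflow equals

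- $g$ with probability $1/2$;
- $G_k=H+x_k-(n_k-1)g$ with probability $2^{n_k-1}\omega_k/(n_k\Lambda)$, for $k=1,\dots,K$;
- $7g$ with the remaining probability, which is at least $1/6$.

Suppose the volumes $s$ are left in the working reservoirs, and $n$ ordinary inflows with sum $\Sigma_n$ follow without further release. Their total deficit is then
$$Z_n(s)=\sum\nolimits_i\big(H+t_i(n)-s_i-\Sigma_n\big)^+ .$$
Note that $Z_6(s)=0$. With $\rho_0=1$ and $\rho_1=\dots=\rho_K=\rho=1/(24K^2\Lambda)$, define
$$F_k(s,\alpha)=1+\sum_{n=1}^5\mathbb P\big[Z_n(s)>B_k+\alpha\big],\qquad V(\alpha)=\sum_{j=0}^K\rho_j\min_{s\ge0,\ |s|\le B_j+\alpha}\ \sum_{k=0}^K\rho_kF_k(s,\alpha).$$
Then $1\le V(\alpha)\le7$.

LEMMA EC.5. *There is a number $V_0$, computable in polynomial time, such that for $0\le\alpha\le\alpha_0$,*
$$0\le V(\alpha)-V_0+\rho\,\mathrm{OPT}/\Lambda\le\rho/(4\Lambda).$$

### EC.1.4. The reservoir instance of Proposition 3

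Let $\bar c=\sum_{i=1}^{2m}c_i$ and $\sigma=\sum_{i=1}^{2m}(g-e_i)$. Note that $\bar c\ge10mg>\sigma+2M+1$. Let $q\le\alpha_0/3$ be the reciprocal of an integer, and put
$$p=q^3,\qquad T=\bar c\,q^{-10},\qquad R=2\bar cT,\qquad a_0=R/q,\qquad D=a_0g,\qquad\eta=\frac q{100a_0T}.$$
We add two reservoirs without evaporation. Reservoir $0$ has inflow share $a_0$ and capacity $D$. The *reserve*, indexed by $\infty$, has inflow share $a_\infty=q/(100gT)$ and capacity $R$. The demand is $D$, and the inflow has the following distribution.

| Type | $\Gamma$ | Probability |
|---|---|---|
| flood | $R/a_\infty+7g$ | $p$ |
| catastrophe | $g/2$ | $p_c=2pq/D$ |
| drought $k$, for $0\le k\le K$ | $g-(\bar c+\sigma-B_k)/(a_0+2m)$ | $q\rho_k$ |
| ordinary | as in EC.1.3 | the remainder |

A flood fills every reservoir. The instance is $\varepsilon$-light because $e_i\le M\le\varepsilon g/2$. Drought $k$ brings a total net inflow of exactly $D-\bar c+B_k$ to reservoirs $0,\dots,2m$.

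LEMMA EC.6. *Under this distribution, and also under its $\eta$-smoothing,*

*(i) some standard policy has $\mathbb E[U]\le q^3\big(V(0)+O(q)\big)$;*

*(ii) every policy has $\mathbb E[U]\ge q^3\big(V(3q)-O(q)\big)$.*

*The implied constants are absolute.*

## EC.2. Proofs

*Proof of Lemma EC.1.* The lower bound is Jensen's inequality. We have $U\le D\tau$, and $\tau$ is dominated by a geometric variable whose $k$-th moment is at most $k!/p^k$. With $x=\kappa D/(\theta p)\le1/2$, this gives
$$\log\mathbb E[e^{\kappa U/\theta}]\le\mathbb E[e^{\kappa U/\theta}]-1\le\frac{\kappa\mathbb E[U]}\theta+\sum_{k\ge2}x^k\le\frac{\kappa\mathbb E[U]}\theta+2x^2.\qquad\square$$

*Proof of Lemma EC.2.* Sample $\Gamma_t$ from its conditional distribution given the smoothed inflow, and run the given policy on a virtual system with inflows $\Gamma_t$. Apply the same release vectors to the real system. In years when the virtual system is emptied, release further available water until the demand is met. Real deficits never exceed virtual ones. Hence these releases are feasible, no shortage is larger, and the cycle ends no later. A standard policy yields a standard policy. □

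*Proof of Lemma EC.3.* Let $\lambda$ and $\lambda'$ be the levels. If $\lambda\le\lambda'$, then $(y_i-y_i')^+\le(z_i-z_i')^+$ for all $i$. Otherwise, by symmetry, $|(y'-y)^+|\le|(z'-z)^+|$. Adding the identity $|y|-|y'|=|z|-|z'|+X-X'$ gives the claim. □

*Proof of Proposition 1.* With less evaporation, the same release vectors remain feasible and end the cycle no later. This gives the first inequality, and the second is immediate.

For the third, fix a policy for the system with losses $a_ir_{\max}$, and denote its deficits by $\bar z_t$ and $\bar y_t$. In the real system, release the same totals and split them by (1). For $g\ge0$, let $\Phi_z(g)=\sum_i(z_i-a_ig)^+$. We show by induction that $\Phi_{z_t}\le\Phi_{\bar z_t}$. At $g=0$, this shows that the totals are feasible and that the real cycle ends no later.

Assume the claim in year $t$ and drop the index. Then $|y|\le|\bar y|$. Fix $\gamma\ge r_{\max}$ and put $g=\gamma-r_{\max}$, so that $\xi_i(\gamma)\ge a_ig$. If $\gamma\ge\lambda$, then (1) gives
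$$|(y-\xi(\gamma))^+|=|(z-\xi(\gamma))^+|\le\Phi_z(g)\le\Phi_{\bar z}(g)\le\Phi_{\bar y}(g).$$
If $\gamma<\lambda$, then $\min\{y_i,\xi_i(\gamma)\}=\min\{c_i,\xi_i(\gamma)\}\ge\min\{\bar y_i,a_ig\}$, so
$$|(y-\xi(\gamma))^+|\le|\bar y|-\sum\nolimits_i\min\{\bar y_i,a_ig\}=\Phi_{\bar y}(g).$$
Taking $\gamma=\Gamma_t+g'$ with $g'\ge0$ yields $\Phi_{z_{t+1}}(g')\le\Phi_{\bar z_{t+1}}(g')$.

For the last statement, compare the standard balancing policy with any standard policy. If the latter releases $D$, so does the former, and otherwise $\bar y=c$. In both cases the former releases at least as much and $|y|\le|\bar y|$, which is all that the induction uses. □

*Proof of Proposition 2.* Label the reservoirs $0,1,2,3$ so that $r_1<r_2$. Let $A=\sum_ia_i$ and
$$h=\frac{a_1a_2(r_2-r_1)}{a_1+a_2}>0.$$

**Step 1: Parameters.** Until smoothing, a year is *dry* ($\Gamma=g$) with probability $q$ and *wet* ($\Gamma=W$) otherwise. Write $\xi^d=\xi(g)$, $\xi^w=\xi(W)$, and $\sigma=\xi^d_0+\xi^d_1+\xi^d_2$. Fix $g>r_{\max}/\varepsilon$. Take $D$ so large that
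$$D-\sigma-\xi_3^d\ge1,\qquad a_i(D-\sigma)/A\ge a_ig+h\quad(i=0,1,2). \tag{EC.1}$$
Let $\lambda^\circ=D/a_0+r_0$. Define $W$ by $2(\xi_1^w+\xi_2^w)=k(D-\sigma)$, where the integer $k$ is so large that $W\ge\lambda^\circ+h/a_1$ and $\xi^w_1,\xi^w_2\ge D+h$. The capacities are $c=(D,3\xi_1^w,3\xi_2^w,R)$. We choose $q$ and $R$ later.

**Step 2: A reference process.** Run the standard balancing policy on reservoirs $0,1,2$ alone, without stopping. Call its shortage $o_t$ the *overdraft*. This process has two properties.

(a) *Always $y_i\ge\xi^d_i+h$, so nothing spills in a dry year.* Indeed, either the three reservoirs are emptied, or $D$ is released and $\lambda\ge D/A$. In both cases (EC.1) gives the bound.

(b) *Three consecutive wet years fill the three reservoirs from any state.* After a wet year, reservoir $0$ is full, so the next level can be taken to satisfy $\lambda\le\lambda^\circ\le W$. A further wet year therefore turns $z_i$ into $(z_i-\xi_i^w)^+$.

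Cut time into blocks, ending a block as soon as it contains three consecutive wet years. By (b), the blocks are independent and identically distributed, and their lengths have geometric tails. Let $\mu(q)$ be the expected sum of $o_t-\xi_3(\Gamma_t)$ over a block. The function $\mu$ is continuous on $[0,1)$, because the tails are locally uniform in $q$. Also $\mu(0)=-3\xi^w_3<0$.

Within a block, the three reservoirs release at most their net inflow. By Wald's identity, $\mu(q)$ is thus at least the mean block length times $D-\mathbb E|\xi(\Gamma)|$. This is positive for $q$ near one. Hence $\mu$ has a largest zero $q_0\in(0,1)$.

**Step 3: An improvement.** Suppose a block begins with $k$ dry years, and count years from its start. By (a), the total post-release deficit starts at $D$ and grows by $D-\sigma$ each year. By induction, $y_t=\min\{c,\xi(\lambda_t)\}$ with $\lambda_t-\lambda_{t-1}\ge(D-\sigma)/A$. The definition of $W$ gives $\lambda_k=2W-(e_1+e_2)/(a_1+a_2)$, that is,
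$$y_k=(D,\ 2\xi^w_1-h,\ 2\xi^w_2+h).$$
In year $k$, the reference process takes at least $a_2(D-\sigma)/A\ge h$ from reservoir $2$. We can therefore define a *modified process* that moves to $(D,2\xi_1^w,2\xi_2^w)$ instead. If a wet year follows, the reference process has $\delta_2>\delta_1=W-h/a_1\ge\lambda^\circ$ and releases from reservoir $0$ alone. The modified process does the same. There are now two cases.

*One of the two inflows after year $k$ is dry.* After the first such inflow, reservoir $0$ holds $\xi_0^d$. In the reference process, reservoirs $1$ and $2$ each hold more than $D$, and $\delta_1<\delta_2$. It therefore takes at least $a_1(D-\sigma)/(a_1+a_2)\ge h$ from reservoir $1$. The modified process can thus reach the same post-release state by releasing $D$, and it does so.

*Both inflows are wet.* The reference deficits are now $(0,0,h)$, and the modified ones are $(0,0,0)$. While dry years follow, the modified process copies the reference releases, and by (a) it keeps its extra $h$ units. After a fixed number $\ell$ of dry years, the overdraft is at least $h$ for the first time. The modified process then releases the extra units, which lowers its overdraft by $h$ and makes the two states equal. If a wet year comes earlier, it rejoins the reference process by releasing any surplus.

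In all other circumstances the two processes agree. The modified process therefore has expected block sum $\mu(q)-hq^{k+\ell}(1-q)^2$. Fix $q$ slightly above $q_0$, so that
$$\mu(q)-hq^{k+\ell}(1-q)^2<0<\mu(q). \tag{EC.2}$$

**Step 4: The optimal shortage vanishes as $R\to\infty$.** First let $R=\infty$. Follow the modified process and take its overdraft from reservoir $3$. The deficit $b_n$ of reservoir $3$ after $n$ blocks satisfies $b_{n+1}=\max\{b_n+S_n,Q_n\}$. Here $S_n$ is the block sum, and $Q_n$ is the deficit that the block would leave if it started from zero. The pairs $(S_n,Q_n)$ are i.i.d. and integrable, and $\mathbb E[S_n]<0$ by (EC.2).

The drift $\mathbb E[\max\{S_n,Q_n-b\}]$ at $b$ is bounded above and tends to $\mathbb E[S_n]$ as $b\to\infty$. By Foster's criterion, the mean time to reach some interval $[0,b^*]$ from $b$ is $O(1+b)$. From that interval, a fixed number of all-wet blocks leads to zero, and this has a fixed positive probability. Repeated trials and Wald's identity show that the cycle length $\tau'$ has a finite mean.

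For finite $R$, take as much of the overdraft from reservoir $3$ as it holds. The cycle ends by time $\tau'$, and a shortage requires $\tau'>R/D$. Hence
$$\mathbb E[U]\le D\,\mathbb E\big[\tau'\,\mathbf 1\{\tau'>R/D\}\big]\to0\qquad(R\to\infty).$$
By Lemma EC.2, the same bound is attainable under every smoothing.

**Step 5: The shortage under balancing does not vanish.** Run the standard balancing policy on all four reservoirs, first with $R=\infty$. Let $R_1=1+a_3\max_{i\le2}(c_i+e_i)/a_i$. As long as the deficit of reservoir $3$ is at least $R_1$, the other three follow the reference rule and reservoir $3$ supplies the overdraft.

Since $\mu(q)>0$, the partial sums of $o_t-\xi_3(\Gamma_t)$ tend to $+\infty$ almost surely. So for some $M$ they stay above $-M$ forever with probability at least $1/2$. Each dry year raises $|z_t|$ by at least one. Choose $n_0$ so that $n_0$ initial dry years leave reservoir $3$ with a deficit of at least $R_1+M+3\xi^w_3$, and let three wet years follow. We conclude that with probability at least $2\pi_0:=q^{n_0}(1-q)^3/2$, we have $|z_t|\ge1$ for all $t\ge1$ and the deficit of reservoir $3$ tends to infinity. The constant $\pi_0$ does not depend on $R$.

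Now fix a finite $R\ge R_1+D$. The process is unchanged until the deficit of reservoir $3$ would first exceed $R$. In that year the whole system is emptied, and if the next inflow is dry, a shortage of at least one follows. Thus, for some finite $T$, the following event has probability at least $q\pi_0$: there is a year $t^*\le T$ with shortage at least one, and $|z_t|\ge1$ for $1\le t\le t^*$.

Smooth the distribution with $\eta\le1/(2T\max\{1,A\})$. With probability at least $q\pi_0/2$, the event occurs and $\zeta_t\le\eta$ for all $t<T$. Consider any balancing policy under the smoothing, with deficits $z'_t$, shortages $u'_t$, and cycle length $\tau$. On this event, Lemma EC.3 gives
$$|(z_t-z_t')^+|\le\sum\nolimits_{s<t}u'_s+\tfrac12\qquad\text{for }t\le\min\{t^*,\tau\}.$$
If $\tau\le t^*$, then $z'_\tau=0$ and $|z_\tau|\ge1$, so $U\ge1/2$. Otherwise, the policy holds at most $D-1+\sum_{s<t^*}u'_s+1/2$ in year $t^*$, and again $U\ge1/2$. Hence every balancing policy has $\mathbb E[U]\ge q\pi_0/4$.

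Finally, choose $R$ so that the bound of Step 4 is below $q\pi_0/(8\mathcal R)$. Then choose $\eta$ as above, and $\kappa$ so small that Lemma EC.1 applies with an error term below $q\pi_0/(8\mathcal R)$. This gives $\mathcal Rv<\kappa q\pi_0/4\le v^{\rm bal}$. □

*Proof of Lemma EC.4.* Given a feasible set of tasks, put $(s_{2j-1},s_{2j})=(w_j,0)$ for selected tasks and $(0,w_j)$ for the others. The sum over the set of edge $E$ is $w(E)$ less the load on $E$. Hence only the profit tests of the unselected tasks fail.

Conversely, failing a test of weight $\Omega$ costs more than $\sum_jf_j$, so let $s$ pass all such tests. Select the tasks whose profit tests it passes. The prefix test for $j-1$, the suffix test for $j+1$, and the bound on $|s|$ give $s_{2j-1}+s_{2j}\le w_j+3\alpha$. (At the two ends, the missing test holds trivially.) For a selected task, using its profit test instead of the prefix test gives $s_{2j}\le3\alpha$. The test for edge $E$ then yields
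$$w(E)-\mathrm{cap}(E)-\alpha\le w(E)-\mathrm{load}(E)+3m\alpha .$$
As $(3m+1)\alpha<1$, integrality gives $\mathrm{load}(E)\le\mathrm{cap}(E)$. For dropped tests, $\mathrm{load}(E)\le w(E)\le\mathrm{cap}(E)$. The selection is feasible, so the failed weight is at least $\sum_jf_j-\mathrm{OPT}$. □

*Proof of Lemma EC.5.* Every $s$ in the definition of $V$ has $|s|\le M$. For $1\le n\le5$, each sequence of $n$ ordinary inflows falls into one of three cases:

- $\Sigma_n\le H-g/2$. Then $Z_n(s)\ge g/2-2M>B_k+\alpha$ for all $k$.
- $\Sigma_n\ge H+g/2$. Then $Z_n(s)=0$.
- For some $l$, we have $n=n_l$, one inflow is $G_l$, and the others are $g$. This has probability $\omega_l/\Lambda$, and $Z_n(s)=|(h_l-s)^+|$.

These cases are exhaustive. A sequence of $g$'s belongs to the first. A sequence that contains $7g$, or two inflows of type $G$, belongs to the second. A single $G_l$ with $n\ne n_l$ puts $\Sigma_n$ at distance at least $g-M$ from $H$. Therefore
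$$F_k(s,\alpha)=F_*+\frac1\Lambda\sum_{l=1}^K\omega_l\,\mathbf 1\big\{|(h_l-s)^+|>B_k+\alpha\big\},$$
where the constant $F_*$ is found by enumerating the sequences.

*The term $j=0$ of $V$.* Here $|s|\le B_0+\alpha<L$, so
$$|(h_l-s)^+|=|h_l|-\sum\nolimits_{i\in I_l}s_i\in\big[\,|h_l|-B_0-\alpha,\ |h_l|\,\big].$$
The sums $|h_l|$ are distinct positive multiples of $L=4B_0$. For $k=0$, every indicator therefore equals one. For $k\ge1$ and $l\ne k$, the indicator equals one exactly when $|h_l|>|h_k|$. For $l=k$, it equals one exactly when $s$ fails test $k$ with slack $\alpha$. By Lemma EC.4, this term is a computable constant minus $\rho\,\mathrm{OPT}/\Lambda$.

*The terms $j\ge1$.* Omitting their summands with $k\ge1$ lowers $V$ by at most $6K^2\rho^2=\rho/(4\Lambda)$. It remains to minimize $F_0$. This means finding the heaviest set $Q$ of tests for which some $s$ with $|s|\le B_j+\alpha$ has $|(h_l-s)^+|\le B_0+\alpha$ for all $l\in Q$. Let $h_Q$ be the componentwise maximum of the $h_l$ with $l\in Q$. We claim that $Q$ is attainable if and only if $|h_Q|\le|h_j|$.

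If $|h_Q|\le|h_j|$, take $0\le s\le h_Q$ with $|s|=\min\{|h_Q|,B_j\}$. Then $|(h_l-s)^+|\le|h_Q-s|\le\beta_j\le B_0$. For the converse, note that the vectors $h_l$ with the same $n_l$ are ordered componentwise. So $h_Q$ is the maximum of at most three members of $Q$, and attainability gives
$$|h_Q|\le|s|+3(B_0+\alpha)<|h_j|+L .$$
Both sums are multiples of $L$, which proves the claim. The heaviest $Q$ does not depend on $\alpha$, and it is found by enumerating the at most three tests that generate $h_Q$. □

*Proof of Lemma EC.6.* **Part (i).** By Lemma EC.2, it suffices to treat the unsmoothed distribution. Use the following standard policy.

1. In year $0$ and after each ordinary inflow, reservoir $0$ is full. Raise each working deficit to $g-e_i$ if it is smaller, and take the rest of $D$ from reservoir $0$.
2. In year $1$ after drought $j$, empty reservoir $0$ and leave $s^j$ in the working reservoirs. Here $s^j$ attains the $j$-th minimum in $V(0)$. By monotonicity we may take $|s^j|=B_j$.
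3. In all other years, draw from reservoir $0$, then from the working reservoirs, and then from the reserve.

If rule 1 is followed by an ordinary inflow, its releases from the working reservoirs do not affect the next state.

Suppose instead that rule 1 is applied with total working deficit $Z$ and is followed by drought $k$. No working reservoir spills. Neither does reservoir $0$, since its deficit is at least $D-\sigma$ and its inflow is at most $D-(\bar c+\sigma-B_k)/2\le D-\sigma$. So reservoirs $0,\dots,2m$ then hold exactly $D+B_k-Z$, and the reserve is needed only if $Z>B_k$. With $Z=0$, this shows that rule 2 releases exactly $D$. That rule is feasible because the working deficits are at most $g\le c_i-s^j_i$ beforehand.

Except with probability $O(q^3)$, the first 13 inflows include at most two droughts and are otherwise ordinary. While the reserve is full, six consecutive ordinary inflows end the cycle, and so does an ordinary first inflow. Hence $\tau>13$ then requires a drought $j$, followed by $n\le5$ ordinary inflows and a drought $k$, with $n=0$ or $Z_n(s^j)>B_k$. Therefore $\mathbb P[\tau>13]\le q^2V(0)+O(q^3)$, and
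$$\mathbb E[\tau]\le13+\frac{\mathbb P[\tau>13]}p\le\frac{q^2}p\big(V(0)+O(q)\big).$$

Reservoir $0$ holds at least $D/2$ after a catastrophe, and at least $D-2\bar c$ after any other inflow. Since $R=2\bar cT$, shortages occur only after a catastrophe has happened or after year $T$. A cycle contains $p_c\mathbb E[\tau]$ catastrophes on average, and its expected remaining length is always at most $1/p$. Thus
$$\mathbb E[U]\le p_c\mathbb E[\tau]\Big(\frac D2+\frac{2\bar c}p\Big)+\frac{2\bar c(1-p)^T}p\le q^3\big(V(0)+O(q)\big),$$
where we used $(1-p)^T\le1/(pT)$.

**Part (ii).** Write the inflow as $\Gamma_t+\zeta_t$, with $\zeta_t=0$ in the unsmoothed case. We allow the policy to observe both parts. Call a year *quiet* if $\zeta_t\le\eta$. In a quiet year, the noise adds at most $q/50$ to the total inflow. Let $U_t=u_0+\dots+u_t$. An *alarm* occurs in year $t<\tau$ if $U_t+y_{t,\infty}\ge2q$.

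*An alarm is costly.* Condition on the history up to a first alarm in year $t$. We show that the expected value of $U$ is at least $q(1-O(q))$. This is clear if $U_t\ge q$, so assume $y_{t,\infty}\ge q$.

With probability $(1-O(q))p_c/p$, the next $T$ years are quiet and contain a catastrophe that no flood precedes. Up to and including that catastrophe, the reserve receives at most $8ga_\infty T<q$. So the releases immediately before and after the catastrophe both belong to the cycle. Together they amount to at most the total capacity plus the inflow between them, which is $(3/2+O(q))D$. Hence $U\ge(1-O(q))D/2$ on this event. The claim follows from $p_cD/(2p)=q$.

*A water balance.* Suppose that $t<\tau$ and $|y_t|+U_t\ge D+Z$ for some $Z\ge0$. Suppose also that a quiet drought $k$ follows and that there is no alarm by year $t+1$. The total inflow is at most $D-\bar c+B_k+q/4<|y_t|$, so $t+1<\tau$, and
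$$|y_{t+1}|+U_{t+1}\ge D+\bar c+Z-B_k-q/4. \tag{EC.3}$$
Let $s$ be the volumes left in the working reservoirs in year $t+1$. As there is no alarm, the left side is below $D+\bar c-|s|+2q$. Consequently,
$$|s|+Z<B_k+9q/4. \tag{EC.4}$$

*Alarms are likely enough.* Let the first inflow be a quiet drought $j$, and suppose there is no alarm by year $1$. Since $|y_0|+U_0\ge D$, (EC.4) shows that the volumes $s$ left in year $1$ satisfy $|s|\le B_j+3q$. Suppose that $n\le5$ ordinary inflows and a drought $k$ follow, all quiet, with $n=0$ or $Z_n(s)>B_k+3q$. We claim that an alarm occurs by year $n+2$.

For $n=0$, (EC.3) allows us to apply the water balance at $t=1$ with $Z=\bar c-B_j-q/4>B_k+3q$. For $n\ge1$, releases only increase deficits, so $|z_t|\ge Z_n(s)-q/4>0$ for $2\le t\le n+1$. Hence $n+1<\tau$, and the water balance applies at $t=n+1$ with $Z=Z_n(s)-q/4$. In both cases, the absence of an alarm would contradict (EC.4).

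These events are disjoint for different pairs $(n,k)$, and the later inflows are independent of $s$. Given the history up to year $1$, an alarm thus has probability at least
$$(1-O(q))\,q\min_{|s|\le B_j+3q}\sum\nolimits_k\rho_kF_k(s,3q).$$
This bound is below one, so it also holds if an alarm has already occurred. Summing over $j$ gives an alarm probability of at least $(1-O(q))q^2V(3q)$. Multiplying by the cost of an alarm proves (ii). □

*Proof of Proposition 3.* Build the instance of EC.1.4, smoothed or not. It has $N=2m+2$ reservoirs. Choose $\kappa$ as the reciprocal of a polynomially bounded integer, so that Lemma EC.1 applies with an error term of at most $q^4$. Let $\hat v$ approximate $v$ or $v^{\rm std}$ within a factor $1+q$. Lemmas EC.5 and EC.6 give
$$\Big|\frac{\hat v}{\kappa q^3}-V_0+\frac{\rho\,\mathrm{OPT}}\Lambda\Big|\le\frac\rho{4\Lambda}+O(q).$$
Take $1/q$ to be a sufficiently large constant multiple of $\Lambda/(\rho\alpha_0)$. The right side is then below $\rho/(2\Lambda)$, so rounding recovers $\mathrm{OPT}$. The number $1/q$, and all numerators and denominators in the construction, are polynomial in $m$. □

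*Proof of Corollary 1.* By Lemmas EC.1 and EC.6, the expected shortage of such a policy lies between $q^3(V(3q)-O(q))$ and $q^3(V(0)+O(q))$. Since $\mathbb E[U^2]\le2D^2/p^2$, Chebyshev's inequality shows that polynomially many simulated cycles estimate it within $q^4$ with probability at least $9/10$. Cycle lengths have geometric tails, so the simulation takes expected polynomial time. Rounding as above recovers $\mathrm{OPT}$. □
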